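\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A square-root energy barrier for static navigational feedback, and the value of memory and preview}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how energy-efficient navigational feedback can be in the flocking model of Dykhovychnyi and Panchenko. The virtual leader has bounded acceleration, and the center of mass must eventually stay within distance $L$ of it. We compare feedback with a planner who knows the whole route, stays within distance $R\le L$, and has long-run battery drain at most $\eta$. For sums of monotone radial position and velocity forces, including the Olfati--Saber law, the worst-case drain does not tend to zero with $\eta$. For every locally Lipschitz isotropic static feedback it is at least of order $\eta^{1/2}$, however large $L/R$ is. When $L>R$, an explicit static feedback attains this order up to a squared logarithm. These results concern feedback on the center of mass. The two lower bounds also hold for agent-by-agent feedback, with initial states in which the agents coincide. For arbitrary laws with memory and preview time $H$, the optimal order in natural units is $\eta+\eta^{k/(k+1)}(1+H)^{-2/(k+1)}$ with $k=\lfloor L/R\rfloor$, provided that $L/R$ is not an integer or $H\ge1$.
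\end{abstract}

\section{Introduction}

A swarm of small robots can work only as long as its batteries last. A common way to steer it is to prescribe a virtual leader and let the agents correct their deviations from it. In the model of Olfati--Saber \cite{OS} this \emph{navigational feedback} is linear. Su, Wang and Lin \cite{SWL} add the leader's acceleration to it and obtain asymptotically exact tracking. Exact tracking is expensive, since the group then copies maneuvers that a small tolerance would allow it to ignore.

Dykhovychnyi and Panchenko \cite{DP} proposed to save energy with nonlinear position and velocity forces that switch off near the leader. They measured battery drain by the time integral of the thrust magnitude. Their simulations along a fixed route indicate that linear feedback is suboptimal, a finding that they describe as preliminary and leave without proof. This raises a basic question: how much can nonlinear navigational feedback save, and what form should it take?

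Optimization-based approaches to flocking are surveyed in \cite{BM}. The comparison with a clairvoyant planner used here comes from online optimization. When the cost is distance traveled, a point can follow arbitrary convex constraints within a constant factor of the planner's cost \cite{BLLS,AGGT,Sellke}. For strongly convex costs, Shi et al.\ \cite{Shi} obtain constant factors for a class of systems with inertia, and show that the best linear controller can be far from optimal. In related settings the loss decays exponentially with the preview \cite{LCL,Lin}. Lifshits and Setterqvist \cite{LS} compare causal and clairvoyant pursuit of a Brownian path inside a tube, with a cost on velocity. These results do not cover a hard tracking constraint combined with a cost linear in acceleration.

We study that problem in the worst case over leaders of bounded acceleration and over initial states. The planner keeps the center of mass within distance $R$ of the leader with drain at most $\eta$. The feedback is allowed a distance $L\ge R$. In natural units, our contributions are the following.

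\begin{itemize}
\item {\bf Separable forces:} Every sum of monotone radial position and velocity forces has drain at least $R^2/(260L^2)$ for some leader that costs the planner nothing. This covers the laws of \cite{OS} and \cite{DP}.

\item {\bf A square-root barrier:} Every locally Lipschitz isotropic function of relative position and velocity has worst-case drain at least $c\sqrt\eta$. No monotonicity or bound on the gains is assumed, and the exponent does not improve with $L/R$.

\item {\bf A feedback that reaches the barrier:} For $L>R$, an explicit feedback on the center of mass, whose damping depends on position, has drain at most $C\sqrt\eta\,\log^2(2/\eta)$. It beats all separable forces by an unbounded factor as $\eta\to0$.

\item {\bf Memory and preview:} Among all laws that see the leader a time $H$ ahead, the least worst-case drain has order $\eta+\eta^{k/(k+1)}(1+H)^{-2/(k+1)}$, where $k=\lfloor L/R\rfloor$. The upper bound requires that $L/R$ is not an integer or $H\ge1$. In particular, memory breaks the barrier when $L>2R$.
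\end{itemize}

The first two statements hold for any number of agents when the mean thrust is a feedback on the center of mass, as it is in \cite{OS}. When several agents apply a nonlinear force individually, they are proved with coincident initial states. We take the model from \cite{DP} but use none of its theorems.

Section \ref{s:model} describes the model and the classes of laws. Section \ref{s:sep} treats separable forces, Section \ref{s:stat} general static feedback, and Section \ref{s:mem} laws with memory and preview. Two auxiliary lemmas are proved in the appendices.

\section{Model of collective motion}\label{s:model}

\subsection{Ambient forces and battery drain}

As in \cite{DP}, $N\ge1$ agents in $\R^d$ obey
\[
\dot q_i=v_i,\qquad
M\dot v_i=A\sum_{j\ne i}w_C(|q_{ij}|)q_{ij}-B\sum_{j\ne i}w_D(|q_{ij}|)v_{ij}+u_i ,
\]
where $q_{ij}=q_i-q_j$, $v_{ij}=v_i-v_j$ and $A,B>0$. The weights $w_C,w_D:[0,\infty)\to[0,1]$ are non-increasing, $C^1$ and compactly supported, and $w_C$ vanishes on $[r_C,\infty)$. The thrusts $u_i$ are locally integrable. The ambient forces sum to zero, so the center of mass $x$ satisfies $M\ddot x=\bar u:=N^{-1}\sum_iu_i$.

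The leader's position is $z(t)$. It is \emph{admissible} if $\dot z$ is Lipschitz with $|\ddot z|\le C_l$. Write
\[
\av{f}=\limsup_{T\to\infty}\frac1T\int_0^T|f(t)|\,dt,\qquad
\bar U=\Big\langle\frac1N\sum_i|u_i|\Big\rangle .
\]
Thus $\bar U$ is the long-run version of the battery drain in \cite{DP}. The \emph{planner's drain} $U^*(z)$ is the infimum of $\bar U$ over all thrust programs with $|x-z|\le R$ for all large $t$.

We choose units in which $M=R=C_l=1$. Times are then measured in $\sqrt{R/C_l}$ and drains in $MC_l$. Throughout, $L\ge1$ and $0<\eta\le1$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $d$ and $L$.

\subsection{Self-propulsion laws}

\begin{definition}
A \textbf{law with preview $H\ge0$} assigns thrusts on $[0,\infty)$ to each initial state and admissible leader. Their restriction to $[0,t]$ may depend only on the initial state and on $z|_{[0,t+H]}$. The law has \textbf{tolerance $L$} if, for every initial state and every admissible leader, $|x-z|\le L$ for all large $t$.
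\end{definition}

\begin{definition}
A law with $H=0$ is \textbf{static} if there is a locally Lipschitz $F:\R^d\times\R^d\to\R^d$, with $F(Qe,Qw)=QF(e,w)$ for all orthogonal $Q$, such that either
\begin{enumerate}[(a)]
\item $u_i=F(q_i-z,v_i-\dot z)$ for every $i$, or
\item $\bar u=F(x-z,\dot x-\dot z)$.
\end{enumerate}
It is \textbf{separable} if $F(e,w)=-P(|e|)e/|e|-G(|w|)w/|w|$, where $P,G$ are non-decreasing and vanish at zero.
\end{definition}

The forces of \cite{DP} are separable of type (a). Linear feedback is of both types. Put $e=x-z$. Then
\begin{equation}\label{e:stat}
\ddot x=F(e,\dot e),\qquad \ddot e=F(e,\dot e)-\ddot z
\end{equation}
holds for every motion of type (b). For type (a) it holds when the agents start in the same state, since they then stay together and the ambient forces vanish. By isotropy, \eqref{e:stat} can be restricted to a line. We do this in the lower bounds for static laws.

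For a class of laws, consider the infimum, over its members with tolerance $L$, of
\[
\sup\{\bar U:\ \text{any initial state},\ z\text{ admissible},\ U^*(z)\le\eta\}.
\]
We denote it by $\cU_{\rm sep}(\eta)$, $\cU_{\rm stat}(\eta)$ and $\cU_H(\eta)$ for separable laws, static laws and all laws with preview $H$, respectively.

\subsection{Reduction to the center of mass}

The triangle inequality gives $\bar U\ge\av{\ddot x}$. Equality can be achieved together with velocity alignment.

\begin{lemma}\label{l:flock}
Fix $\xi_1,\dots,\xi_N$ with $\sum_i\xi_i=0$ and $|\xi_i-\xi_j|\ge r_C$ for $i\ne j$. There is $K>0$ such that, for any mean thrust $\bar u$, the choice
\begin{equation}\label{e:alloc}
u_i=\bar u-K(q_i-x-\xi_i)-(v_i-\dot x)
\end{equation}
makes $q_i-x-\xi_i$ and $v_i-\dot x$ decay exponentially and gives $\bar U=\av{\ddot x}$.
\end{lemma}
\begin{proof}
See Appendix \ref{a:flock}.
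\end{proof}

Call $y\in W^{2,1}_{\rm loc}$ a \emph{comparison path} if $|y-z|\le1$ for all large $t$. Any path can be altered on $[0,1]$ to match the initial state. Hence
\[
U^*(z)=\inf\{\av{\ddot y}: y\text{ is a comparison path}\}.
\]
In the upper bounds we design only $\bar u$ and distribute it by \eqref{e:alloc}. The group then converges to the chosen rigid formation. The lower bounds apply in particular to laws that keep every agent within distance $L$ of the leader.

\section{Separable forces}\label{s:sep}

A critically damped linear feedback with large gains has tolerance $L$ and bounded drain. The next result shows that separable forces improve on it by at most a constant factor, so that $\cU_{\rm sep}(\eta)\asymp1$.

\begin{theorem}\label{t:sep}
For every separable law with tolerance $L$, there are an initial state and an admissible leader with $U^*=0$ and $\bar U\ge1/(260L^2)$.
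\end{theorem}

\begin{proof}
Extend $P,G$ as odd functions, so that $\ddot x=-P(e)-G(\dot e)$ on a line. Let $g=G(1/4)$.

Suppose that $g\le1/(64L^2)$. Solve $\ddot e=-P(e)$ with $e(0)=0$, $\dot e(0)=1/4$, and put $\ddot z=-G(\dot e)$. Since $|\dot e|\le1/4$, we have $|\ddot z|\le g$, and $x=z+e$ solves \eqref{e:stat}. The tolerance forces $P\not\equiv0$, so $e$ is periodic, with amplitude at most $L$.

Let $\tau$ be the quarter period. On $[0,\tau]$ the function $\dot e$ is concave. The amplitude is therefore at least $\tau/8$, and $\tau\le8L$. If $f(t+2\tau)=-f(t)$, then $\frac12\int_{t-2\tau}^tf$ is a primitive of $f$ with the same symmetry, bounded by $\tau\sup|f|$. Applying this twice to $\ddot z$, we can choose $z$ with $|z|\le g\tau^2\le1$. Thus $U^*=0$, while
\[
\av{\ddot x}\ge\av{\ddot e}-g=\frac1{4\tau}-g\ge\frac1{64L}.
\]

Suppose now that $g>1/(64L^2)$. Take $z=\sin t$, so that $U^*=0$, and let $D=\av{\ddot x}$. We have
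\[
\frac d{dt}\Big(\frac{\dot x^2}2+\int_0^eP\Big)=-G(\dot e)\dot e+\ddot x\dot z,
\]
and hence $\av{G(\dot e)\dot e}\le D$. For $T\in\pi\mathbb N$, integration by parts gives $\int_0^T\dot e\dot z=-\int_0^T\ddot xz-T/2$. Thus $\av{\dot e}\ge\frac12-D$. Since $G(w)w\ge g(|w|-\frac14)$, it follows that $D\ge g(\frac14-D)$. Therefore $D\ge g/(4+4g)\ge1/(260L^2)$.
\end{proof}

\begin{remark}
Theorem \ref{t:sep} is consistent with the simulations in \cite{DP}, which use one route and constrain time-averaged deviations. The periodic motion in the first case is a relative of the wobblers studied there. Here it is sustained by a leader that cancels the damping.
\end{remark}

\section{Static feedback}\label{s:stat}

A static law cannot tell whether it has visited a state before. A leader can therefore make it repeat a wasteful maneuver indefinitely. The difficulty is that each repetition changes the flock's velocity, and the leader must keep up without making the planner pay. We arrange for these changes to cancel.

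\subsection{Hops and loops}

Fix a static law with tolerance $L$, restrict it to a line, and put $h=1/100$. An \emph{arc} from $a$ to $b$ is a solution of \eqref{e:stat} on a compact time interval, with $|\ddot z|\le1$, along which $(e,\dot e)$ goes from $(a,0)$ to $(b,0)$. Its \emph{cost} is $\int|F|\,dt$. Its \emph{impulse} is $\int F\,dt$, the change in $\dot x$.

The equation for $e$ does not involve $x$ or $\dot x$, so arcs with matching endpoints can be concatenated. If $|F(a,0)|\le1$, the choice $\ddot z=F(a,0)$ gives an arc with $e\equiv a$, which we call a \emph{rest}.

\begin{lemma}\label{l:hop}
There is an interval $[\alpha,\beta]\subset[-L,L]$ on which $|F(a,0)|\le\frac12$, with $F(\alpha,0)=\frac12$ and $F(\beta,0)=-\frac12$. For $a,b\in[\alpha,\beta]$ one can choose an arc from $a$ to $b$, called a \emph{hop}, such that:
\begin{enumerate}[(i)]
\item $e$ is monotone along it;
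\item its cost and impulse are continuous in $(a,b)$ and vanish for $a=b$;
\item if $|a-b|\le h$ and its cost is at most $h$, it lasts at most $\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{a:hop}.
\end{proof}

A \emph{loop based at $a$} consists of a hop from $a$ to some $b\in[\alpha,\beta]$ with $|b-a|\le h$, the hop back, and a rest of duration in $[0,1]$. Loops form a compact family on which cost and impulse are continuous. Those with a given base form a connected family containing the trivial loop. A loop of cost at most $h$ lasts at most $2$.

\begin{lemma}\label{l:rep}
Consider an arc from $a$ to $a$ with duration $T>0$, cost $J$ and impulse $I$. Suppose that $|I|T\le4$ and that along the arc $z$ stays within $\frac14$ of an affine function. Repeating the arc forever gives an admissible leader with $U^*\le|I|/T$ and $\av{\ddot x}=J/T$.
\end{lemma}
\begin{proof}
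The function $\ddot z$ is $T$-periodic with mean $I/T$. Let $y$ satisfy $\ddot y=I/T$ and agree with $z$ at times $0$ and $T$. Then $z-y$ is periodic, and $|z-y|\le\frac12+|I|T/8\le1$.
\end{proof}

\subsection{The barrier}

\begin{theorem}\label{t:bar}
For every static law with tolerance $L$ and every $\eta\in(0,1]$, there are an initial state and an admissible leader with $U^*\le\eta$ and $\bar U\ge c\sqrt\eta$. The constant $c>0$ depends only on $L$.
\end{theorem}

\begin{proof}
Put $\mu=\varepsilon\sqrt\eta$, where $\varepsilon\le h$ will be chosen small in terms of $L$. Below, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in $F$ and $\eta$.

Let $Z_0$ be the set of bases of loops with cost exactly $\mu$ and impulse $\ge0$. Define $Z_1$ in the same way with impulse $\le0$. Both sets are compact. Rests of duration $2\mu$ show that $\alpha\in Z_0$ and $\beta\in Z_1$. Choose $a_0\in Z_0$ and $a_1\in Z_1$ with $a_0\le a_1$ and $a_1-a_0$ minimal. Let $\ell_0,\ell_1$ be corresponding loops, with durations $T_0,T_1\in(0,2]$ and impulses $I_0$ and $-I_1$. Then $0\le I_j\le\mu$.

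\medskip\noindent\emph{Case 1: $I_j\le\eta T_j$ for some $j$.}
Along $\ell_j$, the path $z=x-e$ stays within $2\mu+h$ of an affine function. Lemma \ref{l:rep} gives $U^*\le\eta$ and $\av{\ddot x}\ge\mu/2$.

\medskip\noindent\emph{Case 2: $a_0=a_1$.}
Start with $\dot x=0$. Perform $\ell_0$ if $\dot x\le0$ and $\ell_1$ otherwise, and iterate. Then $|\dot x|\le\mu$ between loops and $|\dot x|\le2\mu$ throughout. Stop when a loop first ends at a time $T\ge1/(20\mu)$. The leader has stayed within $2\mu T+h\le\frac14$ of its starting point, and the total impulse is at most $\mu$ in modulus. Lemma \ref{l:rep} gives $U^*\le20\mu^2\le\eta$ and $\av{\ddot x}\ge\mu/2$.

\medskip\noindent\emph{Case 3: $a_0<a_1$ and $I_j>\eta T_j$ for both $j$.}
By minimality, no loop based in $(a_0,a_1)$ has cost $\mu$. By connectedness and continuity, every loop based in $[a_0,a_1]$ costs at most $\mu$. On this interval, therefore, $|F(a,0)|\le\mu$, and hops of length at most $h$ cost at most $\mu$. Put $g_j=\min\{I_j/T_j,\mu\}$. Then
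\begin{equation}\label{e:g}
\mu^2/\varepsilon\le g_j\le\varepsilon,\qquad I_j\le2g_j,\qquad T_j\le I_j/g_j .
\end{equation}
We shall make the flock bounce, with the loops acting as walls.

\emph{A reference motion.}
Divide $[a_0,a_1]$ into $n\le200L+1$ equal cells of length at most $h$. Let $V$ be continuous, with $-V'=F(m,0)$ on the cell with midpoint $m$. The two ends play symmetric roles, so we may assume that
\begin{equation}\label{e:side}
V(a_0)=0,\qquad hg_0\le V(a_1)+hg_1 .
\end{equation}
For $E\in[hg_0/2,hg_0]$, launch a particle $X$ from $a_0$ in the potential $V$, with velocity $s_0=\sqrt{2E}$. Follow it until it stops or reaches $a_1$. The time $t(E)$ that this takes is at most $\int_{\{V<E\}}(2(E-V(a)))^{-1/2}da$. By Fubini's theorem,
\[
\int_{hg_0/2}^{hg_0}t(E)\,dE\le(a_1-a_0)\int_0^{hg_0/2}\frac{ds}{\sqrt{2s}}\le2L\sqrt{hg_0}.
\]
Fix $E$ with $t(E)\le4L/\sqrt{hg_0}$. By \eqref{e:side}, the final speed $s_1$ satisfies $s_1^2\le2hg_1$. Let $X$ return to $a_0$ along the time-reversed motion. Its speed never exceeds $(2h\mu+4L\mu)^{1/2}=o(1)$.

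\emph{The actual motion.}
Start with $x=e=a_0$, $\dot e=0$ and $\dot x=s_0$, and proceed as follows.
\begin{enumerate}[(1)]
\item For each cell on the outward trip of $X$, hop to its midpoint and rest there for the time that $X$ spends in the cell.
\item If $X$ reaches $a_1$, hop to $a_1$ and perform $\ell_1$ exactly $N_1=\lfloor2s_1/I_1\rfloor$ times. Otherwise put $N_1=0$.
\item Follow the return trip as in (1), and hop to $a_0$.
\item Perform $\ell_0$ the largest number $N_0$ of times that leaves $\dot x\le s_0$. Finish with a loop based at $a_0$ that makes $\dot x=s_0$.
\end{enumerate}

Let the clock of $X$ run only during the rests prescribed in (1) and (3). During these rests $\ddot x=\ddot X$. There are at most $2n+2$ hops outside the loops, and one rounding in (2). Hence
\[
|\dot x-\dot X|\le\nu:=(2n+3)\mu
\]
during the rests, and (4) begins with $|\dot x+s_0|\le\nu$. By \eqref{e:g}, $\nu=o(1)\sqrt{g_j}$ for both $j$. In particular, $\nu\le s_0$ for small $\varepsilon$, so $N_0$ is well defined. The last loop in (4) needs an impulse in $[0,I_0)$, and it exists by the intermediate value theorem.

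We now bound the change in $x-X$. The rests contribute at most $2\nu t(E)=o(1)$. The hops last at most $n+1$ in total and occur at speed $o(1)$, so they contribute $o(1)$. The loops in (2) last at most $2s_1/g_1$, at speed at most $s_1+2\nu$. They contribute at most $4h+o(1)$. The loops in (4) last at most $(2s_0+\nu)/g_0+2$, at speed at most $s_0+2\nu$, and also contribute at most $4h+o(1)$. Since $|e-X|\le h$ throughout,
\[
|z|=|x-e|\le9h+o(1)\le\tfrac14
\]
for small $\varepsilon$. The total impulse is zero, so Lemma \ref{l:rep} gives $U^*=0$.

Finally, by \eqref{e:g}, for small $\varepsilon$,
\[
N_0\ge\frac{2s_0-\nu}{I_0}-1\ge\frac{s_0}{2g_0}-1\ge\frac14\sqrt{h/g_0}.
\]
The $N_0+N_1$ copies of $\ell_0$ and $\ell_1$ each cost $\mu$ and last at most $2$. The remainder of the arc lasts at most $2t(E)+n+3\le C_0LN_0$, with $C_0$ absolute. Therefore $\av{\ddot x}\ge\mu/(2+C_0L)$.
\end{proof}

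\subsection{A feedback that reaches the barrier}

In the following feedback the damping force is the time derivative of a function of position. Its impulse along any closed path of $e$ is therefore zero, which removes the mechanism by which a shaking leader could pump momentum through the damping. This structure is known in optimization as Hessian-driven damping \cite{AABR}. The change of variables in the proof is of the Li\'enard type used for such systems.

Let $L>1$, $r=(1+L)/2$ and $0<\omega\le\omega_0:=\frac12\sqrt{(L-1)/L}$. Define
\[
\kappa=\frac{4\log(1/\omega)}{L^2-r^2},\qquad
\gamma(e)=\omega\exp\Big(\frac\kappa2\big(|e|^2-r^2\big)\Big),
\]
\begin{equation}\label{e:hess}
F(e,w)=-\gamma(e)\big(w+\kappa(e\cdot w)e+\omega e\big).
\end{equation}
The gain $\gamma$ equals $\omega$ at distance $r$ and $1/\omega$ at distance $L$.

\begin{theorem}\label{t:hess}
For $L>1$, the static law of type (b) given by \eqref{e:hess} and \eqref{e:alloc} has tolerance $L$. For every initial state and admissible leader,
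\[
\bar U\le C\log^2(1/\omega)\,\big(\omega+U^*/\omega\big).
\]
\end{theorem}

\begin{proof}
The closed loop is $\ddot x=-\frac d{dt}(\gamma e)-\omega\gamma e$.

\emph{Tolerance.} With $\theta=\dot e+(\gamma-\omega)e$, we have
\[
\dot e=\theta-(\gamma-\omega)e,\qquad \dot\theta=-\omega\theta-\omega^2e-\ddot z .
\]
The derivative of $\frac12(\omega^2|e|^2+|\theta|^2)$ is at most $-\omega^2(\gamma-\omega)|e|^2-\omega|\theta|^2+|\theta|$, which is negative outside a compact set. Solutions are thus global, with $e$ and $\dot e$ bounded.

Let $m=\limsup|e|$. Then $\limsup|\theta|\le\omega m+1/\omega$. If $m\ge L$, then at $|e|=m$ we have
\[
(\gamma-2\omega)m\ge(1/\omega-2\omega)L>1/\omega .
\]
At late times $|e|$ would then decrease at a uniform rate whenever it is near $m$. This contradicts the definition of $m$, so $m<L$. From now on we consider only late times.

\emph{Relative velocity.} Put $w=\dot e$, $\Lambda=1+\kappa L^2$ and $b=L+1$. Since $|\omega\gamma e+\ddot z|\le b$,
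\[
\tfrac d{dt}|w|\le-\gamma|w|+b,\qquad |\dot w|\le\Lambda\gamma|w|+b .
\]
Also $|\int_{t-1}^tw|\le2L$. Consequently
\[
|w(t)|\le2L+\int_{t-1}^t|\dot w|\le2L+b+\Lambda\big(|w(t-1)|-|w(t)|+b\big).
\]
Moving $\Lambda|w(t)|$ to the left and taking upper limits gives $\limsup|w|\le2L+(1+\Lambda)b$. Hence $\av{\ddot x}\le C\Lambda^2\av\gamma$.

\emph{Mean gain.} Let $y$ be a comparison path and $\Delta=x-y$. Then $|\Delta-e|\le1$ and $|\Delta|\le b$. The function $\vartheta=\dot\Delta+\gamma e-\omega\Delta$ satisfies
\[
\dot\vartheta=-\omega\vartheta-\omega^2\Delta-\ddot y,
\]
so $\av\vartheta\le\omega b+\av{\ddot y}/\omega$. We have $\Delta\cdot e\ge|e|(|e|-1)$, and $\gamma\le\omega$ for $|e|\le r$. Considering $|e|\le r$ and $|e|>r$ separately gives $\gamma\,\Delta\cdot e\ge(r-1)\gamma-r\omega$. Thus
\[
\tfrac12\tfrac d{dt}|\Delta|^2\le b|\vartheta|+\omega b^2+r\omega-(r-1)\gamma .
\]
Averaging yields $\av\gamma\le C(\omega+\av{\ddot y}/\omega)$. Since $\Lambda\le C\log(1/\omega)$, the result follows on taking the infimum over $y$.
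\end{proof}

Taking $\omega=\omega_0\sqrt\eta$ and using Theorem \ref{t:bar}, we obtain the exponent for static feedback.

\begin{corollary}
For every $L>1$,
\[
c\sqrt\eta\le\cU_{\rm stat}(\eta)\le C\sqrt\eta\,\log^2(2/\eta).
\]
\end{corollary}

\section{Memory and preview}\label{s:mem}

We now allow arbitrary laws and put $k=\lfloor L\rfloor$. Fix a smooth non-decreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $|\chi''|\le8$.

\subsection{Tracking on several time scales}

We use the following theorem of Sellke \cite[Theorem 1.1]{Sellke}. Given convex functions $\Phi_0,\Phi_1,\ldots:\R^d\to[0,\infty)$, one can choose points $p_n$, each depending only on $\Phi_0,\dots,\Phi_n$, with the following property. Starting from $p_{-1}=0$, every partial sum of $\Phi_n(p_n)+|p_n-p_{n-1}|$ is at most $d+1$ times the corresponding sum for any other sequence with the same start.

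\begin{lemma}\label{l:chase}
Let $\theta,\tau>0$. To each continuous $f:\R\to\R^d$ one can assign $x\in W^{2,1}_{\rm loc}$ with $|x-f|\le\theta$ on $[0,\infty)$, such that $x|_{[0,t]}$ depends only on $f|_{(-\infty,t+2\tau]}$ and
\[
\av{\ddot x}\le C\big(\av{\ddot s}+\tau^{-1}\av{\dot s}\big)
\]
for every $s\in W^{2,1}_{\rm loc}$ satisfying $|s-f|\le\theta$ for all large $t$.
\end{lemma}

\begin{proof}
Rescale time so that $\tau=1$. For $n\ge0$, let $\mathcal C_n$ be the set of $\phi\in W^{2,1}([n-1,n+1])$ with $|\phi-f|\le\theta$. It is convex and non-empty. Define
\[
J_n(\phi,p)=|\phi(n)-p|+\int_{n-1}^{n+1}\big(|\dot\phi|+|\ddot\phi|\big),\qquad
\Phi_n(p)=\inf_{\phi\in\mathcal C_n}J_n(\phi,p).
\]
The functions $\Phi_n$ are finite and convex. Let $p_n$ be given by Sellke's theorem. By a fixed rule depending only on $n$, $\mathcal C_n$ and $p_n$, select $\phi_n\in\mathcal C_n$ with $E_n:=J_n(\phi_n,p_n)\le\Phi_n(p_n)+2^{-n}$. On $[n,n+1]$ set
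\[
x=\phi_n+\chi(t-n)(\phi_{n+1}-\phi_n).
\]
This path has the stated regularity and dependence on $f$, and $|x-f|\le\theta$. On $[n,n+1]$ we have $|\phi_{n+1}-\phi_n|\le E_n+E_{n+1}+|p_{n+1}-p_n|$. Hence
\[
\int_n^{n+1}|\ddot x|\le C\big(E_n+E_{n+1}+|p_{n+1}-p_n|\big).
\]
Compare $(p_n)$ with the sequence $(s(n))$. For large $n$,
\[
\Phi_n(s(n))+|s(n)-s(n-1)|\le2\int_{n-1}^{n+1}\big(|\dot s|+|\ddot s|\big).
\]
Summing and averaging proves the lemma.
\end{proof}

Next we split the target into bands with separated time scales and track each band with its own tolerance. The splitting is in the spirit of wavelet thresholding \cite{DJ}. The filters are delayed, so that the slow bands are known in advance.

\begin{prop}\label{p:up}
Let $1\le R'\le2$, $\tau>0$ and $0<\rho\le1$. To each continuous $\zeta:\R\to\R^d$ one can assign $x$ with $|x-\zeta|\le kR'$ on $[0,\infty)$, such that $x|_{[0,t]}$ depends only on $\zeta|_{(-\infty,t+2\tau]}$ and
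\[
\av{\ddot x}\le C\big(\rho^k\tau^{-2}+\rho^{-1}\av{\ddot y}\big)
\]
for every $y\in W^{2,1}_{\rm loc}$ satisfying $|y-\zeta|\le R'$ for all large $t$.
\end{prop}

\begin{proof}
Let $m=\lceil k/2\rceil$ and $\tau_j=\tau\rho^{-j}$. Put $\zeta_0=\zeta$ and
\[
\zeta_j(t)=\int_0^1\chi'(\sigma)\,\zeta\big(t-(2+\sigma)\tau_j\big)\,d\sigma,\qquad1\le j\le m .
\]
Define $y_j$ from $y$ in the same way. For large $t$, we have $|\zeta_j-y_j|\le R'$ and
\begin{equation}\label{e:noise}
|\dot\zeta_m-\dot y_m|\le C\tau_m^{-1},\qquad|\ddot\zeta_m-\ddot y_m|\le C\tau_m^{-2}.
\end{equation}
Write $Y=\av{\ddot y}$. Then $\av{\ddot y_j}\le Y$. Also $|\dot y(t)-\dot y_j(t)|\le\int_{t-3\tau_j}^t|\ddot y|$, so $\av{\dot y-\dot y_j}\le3\tau_jY$.

For $0\le j<m$, apply Lemma \ref{l:chase} to $f_j=\zeta_j-\zeta_{j+1}$ with time scale $\tau_j$, and call the result $x_j$. Use $\theta_j=2R'$, except that $\theta_{m-1}=R'$ when $k$ is odd. Set $x=\zeta_m+\sum_jx_j$. Then $|x-\zeta|\le\sum_j\theta_j=kR'$. For $j\ge1$, the values of $\zeta_j$ up to time $t+2\tau_j$ involve $\zeta$ only up to time $t$. This gives the required dependence on $\zeta$.

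If $\theta_j=2R'$, use $s=y_j-y_{j+1}$ in the lemma. We obtain
\[
\av{\ddot x_j}\le C(Y+\tau_{j+1}Y/\tau_j)\le CY/\rho .
\]
For the last band when $k$ is odd, use $s=y_{m-1}-\zeta_m$. By \eqref{e:noise}, this adds at most $C/(\tau_{m-1}\tau_m)=C\rho^k\tau^{-2}$. Finally, $\av{\ddot\zeta_m}\le Y+C\rho^{2m}\tau^{-2}$, and $2m\ge k$.
\end{proof}

\subsection{A leader that stays one step ahead}

The planner can wait at distance $1$ in front of the leader and let it pass to distance $1$ on the other side. It thus avoids the last of several increasingly fast moves of length $2$. A law that cannot recognize the last move must either pay for a fast move or fall behind.

\begin{prop}\label{p:low}
Suppose that a map $z\mapsto x$ has preview $1$ and tolerance $L$. For every $\eta\in(0,1]$ there is a smooth admissible leader with $U^*\le\eta$ and $\av{\ddot x}\ge c\eta^{k/(k+1)}$.
\end{prop}

\begin{proof}
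The leader will move along a line, onto which we project $x$. Put
\[
n=\lceil k/2\rceil,\quad\delta=\frac{k+1-L}{n+2},\quad
\rho=\frac{\delta}{4L}\eta^{1/(k+1)},\quad V_j=\rho^{n-j}\ \ (0\le j\le n).
\]
Then $\rho\le1/12$ and $3\rho^{k+1}\le\eta$.

A \emph{move at rate $V\le1$} is a pause of duration $1/V$, followed by a displacement $\lambda\chi(Vt/4)$, $0\le t\le4/V$, with $|\lambda|\le2$. It lasts $5/V$, has acceleration at most $1$, and costs at most $4V$. Every move and every wait begins with at least one time unit at rest. The path $x$ up to that moment is therefore independent of what the leader does next.

We construct $z$ and a comparison path $y$ in rounds. Each round starts with both at rest at one point, which we take as the origin.

\emph{Opening.} If $k$ is odd, the leader waits for time $5/V_0$. Choose $\sigma=\pm1$ with $\sigma x\le0$ at the end of the wait. Meanwhile $y$ moves to $\sigma$ at rate $V_0$.

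If $k$ is even, the leader moves at rate $V_0$ to $1$, $-1$ and $1$ in turn. It stops at the first of these points $\sigma$ at which $\sigma x\le\delta$. The path $y$ stays at $0$ until the last of these moves, during which it moves to $2\sigma$. If no such point occurs, the leader returns to $0$ at rate $V_0$ and the round ends with $y\equiv0$. Call such a round \emph{idle}. In it, $x$ is successively above $\delta$, below $-\delta$ and above $\delta$, at intervals of $5/V_0$. Thus $\int|\ddot x|\ge4\delta V_0/5$ over a duration $20/V_0$, an average of at least $\delta V_0^2/25=\delta\rho^k/25$.

In every other round, the opening ends with
\[
y=z+\sigma,\qquad\sigma(z-x)\ge k+1-2n-\delta .
\]

\emph{Run.} The leader makes moves of displacement $2\sigma$ at rates $V_1,\dots,V_n$. It stops after the first move over which $\sigma x$ gains at least $\delta$, or else after move $n$. Let $j$ be the last move made. The path $y$ copies moves $1,\dots,j-1$ and stands still during move $j$.

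\emph{Wait.} The leader waits for time $T=5V_{j-1}\rho^{-k-1}$. Since $2n\le k+1$, we have $T\ge5/V_0$. During the wait, $y$ joins the leader by a move at rate $V_0$.

Throughout, $|y-z|\le1$. A non-idle round lasts between $T$ and $5T$, and costs $y$ at most $12V_{j-1}\le3\rho^{k+1}T$. Round durations are bounded, so $U^*\le\eta$.

Consider a non-idle round late enough that $|x-z|\le L$ throughout it. If every move of the run gained less than $\delta$, the run would end with
\[
\sigma(z-x)\ge k+1-(n+1)\delta>L,
\]
which is impossible. Hence $|\dot x|\ge\delta V_j/5$ at some time during move $j$. At some time during the wait,
\[
|\dot x|\le2L/T\le2L\rho V_j/5\le\delta V_j/10 .
\]
The round therefore costs $x$ at least $\delta V_j/10=\delta\rho^kT/50$. Every late round has average cost at least $\delta\rho^k/250$, and the result follows.
\end{proof}

\subsection{The optimal drain}

\begin{theorem}\label{t:mem}
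Let $L\ge1$, $k=\lfloor L\rfloor$, $H\ge0$, $0<\eta\le1$, and
\[
\Psi=\eta+\eta^{k/(k+1)}(1+H)^{-2/(k+1)} .
\]
Then $\cU_H(\eta)\ge c\Psi$. If $L$ is not an integer or $H\ge1$, then also $\cU_H(\eta)\le C\Psi$.
\end{theorem}

\begin{proof}
A leader with constant acceleration $\eta$ has $U^*\le\eta$. Any path at bounded distance from it has speed at least $\eta t-O(1)$ somewhere in $[t,t+1]$, and so has drain at least $\eta$. This proves the lower bound when $\eta(1+H)^2\ge1$.

Otherwise, measure time in units of $1+H$. The preview becomes less than $1$, and drains are multiplied by $(1+H)^2$. Apply Proposition \ref{p:low} with $\eta(1+H)^2$ in place of $\eta$. The resulting leader is admissible in the original units, and it gives the lower bound.

For the upper bound, extend $z$ affinely to negative times. If $H\ge1$, use Proposition \ref{p:up} with $\zeta=z$, $R'=1$ and $\tau=H/2$. If $H<1$ and $L>k$, define $t_0>0$ by $(k+1)t_0^2/2=L-k$ and use
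\[
\zeta(t)=z(t-t_0)+t_0\dot z(t-t_0),\qquad R'=1+t_0^2/2,\qquad\tau=t_0/2 .
\]
Then $\zeta$ is known a time $2\tau$ ahead, and $|\zeta-z|\le t_0^2/2$. Every comparison path is eventually within $R'$ of $\zeta$, and $|x-z|\le kR'+t_0^2/2=L$.

In both cases $\tau\asymp1+H$. The choice $\rho=\min\{1,(\eta\tau^2)^{1/(k+1)}\}$ gives $\av{\ddot x}\le C\Psi$ whenever $U^*\le\eta$. Add $(1-\chi(t))(a+bt)$ to $x$, with $a,b$ chosen to match the initial state, and apply Lemma \ref{l:flock} with $\bar u=\ddot x$.
\end{proof}

\begin{corollary}
For no finite $L$ and $H$ is there a law with $\bar U$ bounded by a constant multiple of $U^*$ for all admissible leaders. For fixed $L\ge1$, the ratio $\cU_H(\eta)/\eta$ stays bounded as $\eta\to0$ if and only if $H=H(\eta)$ is at least of order $\eta^{-1/2}$.
\end{corollary}

\begin{remark}
For $1<L<2$, the feedback \eqref{e:hess} is within a squared logarithm of the best law without preview. For $L>2$ with $L$ not an integer, memory raises the exponent from $1/2$ to $2/3,3/4,\ldots$, one step for each additional unit of tolerance.
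\end{remark}

\section{Conclusion}

We have compared three kinds of navigational feedback with a clairvoyant planner. For non-integer $L/R>1$ and no preview, their optimal worst-case drains are
\[
\cU_{\rm sep}(\eta)\asymp1,\qquad
\cU_{\rm stat}(\eta)=\eta^{1/2+o(1)},\qquad
\cU_0(\eta)\asymp\eta^{k/(k+1)},\quad k=\lfloor L/R\rfloor .
\]
Nonlinear feedback can thus save an unbounded factor over the Olfati--Saber law, as the simulations of \cite{DP} lead one to hope. Within the static laws considered here, this requires coupling position and velocity. To get below the square root, a law must leave the static class altogether.

Three questions remain open. We do not know whether a logarithm is necessary in Theorem \ref{t:hess}. For integer $L/R$ and no preview, the lower bound of Theorem \ref{t:mem} is not matched. Finally, for nonlinear feedback applied agent by agent, Theorems \ref{t:sep} and \ref{t:bar} do not decide whether ambient viscosity helps a large flock that starts from separated positions.

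\appendix

\section{Proof of Lemma \ref{l:flock}}\label{a:flock}

The repulsive force is $-\nabla U$ for a potential $U$ whose gradient is globally Lipschitz, say with constant $K_0$, and vanishes at $\xi=(\xi_i)$. The viscous force is $-\mathcal Lv$, where the weighted graph Laplacian $\mathcal L$ is symmetric, positive semi-definite and uniformly bounded. Both forces are unchanged by a common shift of positions or velocities.

Take $K=K_0+1$. Put $p=(q_i-x-\xi_i)_i$ and $W(p)=U(\xi+p)-U(\xi)+K|p|^2/2$. Then
\[
\ddot p=-\nabla W(p)-(I+\mathcal L)\dot p,\qquad p\cdot\nabla W(p)\ge|p|^2,
\]
and $W$ is bounded above and below by positive multiples of $|p|^2$. The function $\mathcal E=\frac12|\dot p|^2+W+\varepsilon p\cdot\dot p$ satisfies
\[
\dot{\mathcal E}\le-(1-\varepsilon)|\dot p|^2-\varepsilon|p|^2+\varepsilon\|I+\mathcal L\|\,|p|\,|\dot p| .
\]
For small $\varepsilon>0$, $\mathcal E$ is comparable to $|p|^2+|\dot p|^2$ and decays exponentially. Hence $\int_0^\infty|u_i-\bar u|\,dt<\infty$, and $\bar U=\av{\bar u}$. \qed

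\section{Proof of Lemma \ref{l:hop}}\label{a:hop}

Let $a>L$. If $|F(a,0)|\le1$, a permanent rest at $a$ violates the tolerance. So $|F(\cdot,0)|>1$ on $(L,\infty)$, with constant sign. If the sign were positive, the solution from $(a,0)$ with $\ddot z=0$ would have $\dot e\ge0$ forever, which again violates the tolerance. Thus $F(L,0)\le-1$, and similarly $F(-L,0)\ge1$. Let $\beta$ be the first point of $[-L,L]$ where $F(\cdot,0)=-\frac12$. Let $\alpha$ be the last point before $\beta$ where $F(\cdot,0)=\frac12$.

Choose $w_1>0$ with $|F|\le\frac34$ on $[\alpha,\beta]\times[-w_1,w_1]$, and let $\alpha\le a<b\le\beta$. Consider the forward orbit of $\ddot e=F+1$ from $(a,0)$. It exists for all positive times, because the law is defined for all admissible leaders. While $e\le\beta$, its speed increases at rate at least $\frac14$ whenever it is at most $w_1$. The orbit therefore crosses $[a,b]$ in finite time, as a bounded graph that is positive on $(a,b]$.

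The backward orbit of $\ddot e=F-1$ from $(b,0)$ likewise moves to the left with $\dot e>0$. It starts below the first graph, and so must meet it over a point of $(a,b)$. At any intersection the slopes differ by $2/\dot e$, always with the same sign. The intersection is thus unique and transversal.

The hop follows the first orbit to the intersection and the second from there to $(b,0)$. Transversality and continuous dependence on initial data give the continuity of cost and impulse for $a<b$. For small $b-a$, the hop stays in $|\dot e|\le w_1$ and lasts $O(\sqrt{b-a})$, uniformly in $a$. Continuity therefore extends to the trivial hop at $a=b$. Hops with $a>b$ are constructed symmetrically.

For (iii), let $t_1$ be the duration of the first phase. In this phase $|\dot e(t)|\ge t-h$, so $t_1^2/2-ht_1\le h$ and $t_1<\frac14$. Reversing time gives the same bound for the second phase. \qed

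\begin{thebibliography}{99}
\bibitem{OS} R. Olfati-Saber, ``Flocking for multi-agent dynamic systems: algorithms and theory,'' \emph{IEEE Trans. Automat. Control}, vol. 51, 2006.
\bibitem{SWL} H. Su, X. Wang, and Z. Lin, ``Flocking of multi-agents with a virtual leader,'' \emph{IEEE Trans. Automat. Control}, vol. 54, 2009.
\bibitem{DP} O. Dykhovychnyi and A. Panchenko, ``Energy-efficient flocking with nonlinear navigational feedback,'' \emph{Nonlinear Dynamics}, DOI 10.1007/s11071-024-10527-9; arXiv:2311.05181.
\bibitem{BM} L. E. Beaver and A. A. Malikopoulos, ``An overview on optimal flocking,'' arXiv:2009.14279.
\bibitem{BLLS} S. Bubeck, Y. T. Lee, Y. Li, and M. Sellke, ``Competitively chasing convex bodies,'' STOC, 2019; arXiv:1811.00887.
\bibitem{AGGT} C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, ``Chasing convex bodies with linear competitive ratio,'' SODA, 2020; arXiv:1905.11877.
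\bibitem{Sellke} M. Sellke, ``Chasing convex bodies optimally,'' SODA, 2020; arXiv:1905.11968.
\bibitem{Shi} G. Shi, Y. Lin, S.-J. Chung, Y. Yue, and A. Wierman, ``Online optimization with memory and competitive control,'' NeurIPS, 2020; arXiv:2002.05318.
\bibitem{LCL} Y. Li, X. Chen, and N. Li, ``Online optimal control with linear dynamics and predictions: algorithms and regret analysis,'' NeurIPS, 2019.
\bibitem{Lin} Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu, and A. Wierman, ``Perturbation-based regret analysis of predictive control in linear time varying systems,'' NeurIPS, 2021.
\bibitem{LS} M. Lifshits and E. Setterqvist, ``Energy of taut strings accompanying Wiener process,'' \emph{Stochastic Process. Appl.}, vol. 125, 2015.
\bibitem{AABR} F. Alvarez, H. Attouch, J. Bolte, and P. Redont, ``A second-order gradient-like dissipative dynamical system with Hessian-driven damping,'' \emph{J. Math. Pures Appl.}, vol. 81, 2002.
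\bibitem{DJ} D. L. Donoho and I. M. Johnstone, ``Ideal spatial adaptation by wavelet shrinkage,'' \emph{Biometrika}, vol. 81, 1994.
\end{thebibliography}

\end{document}
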